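\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}

\title{\bf A Short Proof of the Viscosity Characterization\\ for Optimal Control with State-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Mendico, Wei, Zeng and Zheng studied finite-horizon optimal control with a state-dependent delay. Under Lipschitz conditions on the data and a monotonicity condition on the delayed time, they showed that the value functional is the only viscosity solution of a Hamilton--Jacobi equation in a class $\Phi$ of locally Lipschitz functionals. We give a short, self-contained proof of this theorem, with the same notion of solution. To prove comparison, we first maximize over a compact set of paths and then double the variables among the continuations of the maximizing history. The classical quadratic penalty in time and current state then suffices. No penalty on the history, rebasing estimate, cutoff or iteration in time is needed. The comparison argument uses only the continuity of the Hamiltonian, and if one of the two functionals belongs to $\Phi$, the other need only be semicontinuous.

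\medskip
\noindent\textbf{2020 AMS:} 49L25, 49L20; 34K35; 35F21
\end{abstract}

\section{Introduction}

\subsection*{The model and motivations}

In a control system with state-dependent delay, the present state selects the past instant that acts on the dynamics. The system studied here is
\[
\dot x(s)=f\bigl(s,x(s),x(s-\tau(s,x(s))),\alpha(s)\bigr),\qquad s\in(t,T),
\]
started at time $t$ from a Lipschitz history $w$. Minimizing a Bolza cost over the controls $\alpha$ defines the value functional $\rho(t,w)$.

The main theorem of Jiang, Mendico, Wei, Zeng and Zheng \cite[Theorems 3.10 and 4.6]{JMWZZ} identifies $\rho$ as the unique viscosity solution of a Hamilton--Jacobi equation. Uniqueness holds in a class $\Phi$ of functionals that are locally Lipschitz with respect to time, the current state and the $L^1$ norm of the history. In their definition, a functional is tested at a base point $(t,w)$ by prolonging $w$ along straight segments. This produces a function on a cone in $\R^{1+n}$.

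The proof of uniqueness in \cite{JMWZZ} doubles the variables on one such cone. However, the viscosity inequality at an interior point of the cone involves paths with two segments, which the cone does not parametrize. The discrepancy has to be estimated, and it leaves an error of order $h^2$ on a time interval of length $h$. The error is removed by iterating over finer and finer partitions. The argument also needs stability estimates for polygonal histories and a cutoff at the lateral boundary of the cone. Our purpose is to prove the theorem without these steps.

\subsection*{Main results}

We work under Assumptions \ref{ass:standing} and \ref{ass:monotone}, which consist of regularity conditions on the data and the monotonicity of the delayed time. They are the hypotheses of \cite{JMWZZ} without its convexity conditions and its growth condition on the running cost. We show that $\rho$ belongs to $\Phi$ and is a viscosity solution (Theorem \ref{thm:existence}). We then prove the comparison principle (Theorem \ref{thm:comparison}) and deduce uniqueness (Corollary \ref{cor:unique}).

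The principal simplification is in the comparison proof, which replaces \cite[Lemmas 4.1--4.5]{JMWZZ} and the subsequent iteration. It rests on two observations.

First, we maximize over all paths that obey a suitable speed limit. This set is compact, and it is stable under the polygonal extensions used for testing. The viscosity inequalities therefore apply, with no error, at any maximizer before the terminal time.

Second, we maximize twice. The first maximization, without doubling, selects a point $(t,w)$. The second runs over pairs of continuations of $w$. At time $r$, the histories of two such continuations are automatically $O((r-t)^2)$ apart in $L^1$, so their distance need not be penalized. A single inequality, \eqref{eq:key}, then shows that both maximizers converge to $(t,w)$ and that their common gradient stays bounded.

This proof applies to any continuous Hamiltonian, provided one functional lies in $\Phi$ and the other is semicontinuous. As a result, $\rho$ is also unique among functionals that are merely continuous, for the uniform norm, on bounded equi-Lipschitz sets of histories. The minimum principle and the semiconcavity estimates of \cite{JMWZZ} are separate results under further hypotheses, and are not treated here.

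\subsection*{Historical background}

Doubling of variables comes from Crandall and Lions \cite{CL} and Crandall, Evans and Lions \cite{CEL}. Bounding the gradient of the penalty by the Lipschitz constant of one of the two functions is also classical; see \cite{BCD}. Co-invariant derivatives are developed in \cite{Kim}, and well-posedness for state-dependent delays with Lipschitz histories goes back to \cite{Driver}.

The idea of working on compact invariant sets of paths is due to Soner \cite{Soner} and, for co-invariant equations, to Lukoyanov \cite{Luk}. Our first observation adapts it. In those works the compact sets are part of the definition of solution, and the test functionals depend on the whole path. Gomoyunov \cite{Gom} recently obtained general comparison theorems in that framework by constructing a smooth penalty that controls the uniform distance between histories. Maximization over the continuations of a path appears in Peng \cite{Peng}. Gomoyunov and Plaksin \cite{GP} reach comparison through minimax solutions and a smooth variational principle.

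For constant delays, Plaksin \cite{Pl20,Pl21} worked in an $L^1$-Lipschitz class on piecewise continuous histories, and in \cite{Pl21} he introduced finite-dimensional tests based on constant extensions. The polygonal tests are due to \cite{JMWZZ}. A special case of our Lemma \ref{lem:endpoint} appears in the existence proof there.

To our knowledge, the new step is the use of a preliminary maximization to dispense with any penalty on the history. No result of the works above is used in our proofs. Beyond elementary calculus, we need only the Arzel\`a--Ascoli theorem, the contraction principle and Gronwall's inequality.

\medskip

Section \ref{sec:setting} sets up the problem and the compact set of paths. Section \ref{sec:dpp} shows that $\rho$ is a viscosity solution, and Section \ref{sec:unique} proves comparison and uniqueness.

\section{Setting of the problem}\label{sec:setting}

Write $I=[t_0,T]$ and $\G=I\times\operatorname{Lip}([-\bar\tau,0];\R^n)$. The Euclidean norm is $\|\cdot\|$. The $L^1$ and uniform norms of a history are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Continuity and compactness for histories and paths always refer to the uniform norm.

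The history of a path $x$ at time $s$ is $x_s(\theta)=x(s+\theta)$, $\theta\in[-\bar\tau,0]$. Let $P(R)$ be the set of Lipschitz histories bounded by $R$, and let $V(R)$ be the set of $R$-Lipschitz elements of $P(R)$. An \emph{$R$-path} is a path that is bounded by $R$ and $R$-Lipschitz. Its histories satisfy
\begin{equation}\label{eq:shift}
x_s\in V(R),\qquad \|x_r-x_s\|_\infty\le R|r-s|.
\end{equation}
The control set $A\subset\R^m$ is nonempty and compact, and $\mathcal A_{t,s}$ is the set of measurable maps $(t,s)\to A$.

\begin{assumption}\label{ass:standing}
The data have the following properties.
\begin{enumerate}
\item The maps $f$ and $L$ are continuous on $I\times\R^n\times\R^n\times A$, with values in $\R^n$ and $\R$ respectively.
\item For some $\lambda_f,C_f>0$ and all arguments,
\begin{align*}
\|f(t,z,y,a)-f(t,z',y',a)\|&\le\lambda_f(\|z-z'\|+\|y-y'\|),\\
\|f(t,z,y,a)\|&\le C_f(1+\|z\|+\|y\|).
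\end{align*}
\item For each $R>0$, the function $L$ satisfies the same Lipschitz inequality, with a constant $\lambda_L(R)$, when $z,y,z',y'$ have norm at most $R$.
\item For each $R>0$, there is $\lambda_g(R)$ such that, for $w,w'\in P(R)$, the real-valued terminal cost $g$ satisfies
\[
|g(w(0),w)-g(w'(0),w')|\le\lambda_g(R)\bigl(\|w(0)-w'(0)\|+\|w-w'\|_1\bigr).
\]
\item The delay $\tau:I\times\R^n\to[0,\bar\tau]$ is $C^1$, and is $\lambda_\tau$-Lipschitz in its second variable.
\end{enumerate}
\end{assumption}

Put $D_x(s)=s-\tau(s,x(s))$. Given $(t,w)\in\G$ and $\alpha\in\mathcal A_{t,T}$, the state equation is
\begin{equation}\label{eq:FDE}
\dot x(s)=f\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr)\quad\text{for a.e. }s\in(t,T),\qquad x_t=w.
\end{equation}
To compare two continuous paths $x$ and $y$, we use
\[
\sigma(s)=\|x(s)-y(s)\|,\qquad \Delta(s)=\sigma(s)+\|x(D_x(s))-y(D_y(s))\|.
\]
If $y$ is $R$-Lipschitz, inserting $y(D_x(s))$ gives
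\begin{equation}\label{eq:delayed}
\Delta(s)\le(1+R\lambda_\tau)\,\sigma(s)+\sigma(D_x(s)).
\end{equation}

With $(t,w)\in\G$ we associate the increasing speed limit
\[
c(s)=2C_f(1+\|w\|_\infty)\,e^{2C_f(s-t)},\qquad s\in[t,T],
\]
and the set of paths
\[
Y(t,w)=\bigl\{x\in\operatorname{Lip}([t-\bar\tau,T];\R^n):\ x_t=w,\ \|\dot x\|\le c\text{ a.e. on }(t,T)\bigr\}.
\]

\begin{lemma}\label{lem:paths}
Let $t\in I$ and $w\in V(R_0)$, and put $R=(1+2C_f)(1+R_0)e^{2C_f(T-t_0)}$.
\begin{enumerate}
\item[(i)] $Y(t,w)$ is a nonempty compact set of $R$-paths, and
\begin{equation}\label{eq:speed}
C_f(1+2\|x_s\|_\infty)<c(s)\qquad\text{for all }x\in Y(t,w),\ s\in[t,T].
\end{equation}
\item[(ii)] Under Assumption \ref{ass:standing}, equation \eqref{eq:FDE} has exactly one Lipschitz solution $x(\cdot\,|\,t,w,\alpha)$ for each $\alpha\in\mathcal A_{t,T}$. This solution lies in $Y(t,w)$.
\end{enumerate}
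\end{lemma}

\begin{proof}
(i) The constant continuation of $w$ lies in $Y(t,w)$. For every $x\in Y(t,w)$,
\[
1+\|x_s\|_\infty\le1+\|w\|_\infty+\int_t^s c(\xi)\,d\xi=\frac{c(s)}{2C_f}.
\]
This proves \eqref{eq:speed} and shows that $x$ is an $R$-path. The speed limit is equivalent to $\|x(s)-x(r)\|\le\int_r^s c$ for $t\le r\le s\le T$, which is a closed condition. Compactness follows from the Arzel\`a--Ascoli theorem.

(ii) For a continuous path $x$ with $x_t=w$, let $\mathcal Px$ be the path with history $w$ at time $t$ and
\[
\mathcal Px(s)=w(0)+\int_t^s f\bigl(\xi,x(\xi),x(D_x(\xi)),\alpha(\xi)\bigr)\,d\xi,\qquad s\in[t,T].
\]
By \eqref{eq:speed}, $\mathcal P$ maps $Y(t,w)$ into itself. We use the standard weighted norm $\|x\|_*=\max_s e^{-\kappa s}\|x(s)\|$, with $\kappa=2\lambda_f(2+R\lambda_\tau)$. For $y\in Y(t,w)$, inequality \eqref{eq:delayed} and $D_x(s)\le s$ give
\[
\lambda_f\Delta(s)\le\tfrac12\kappa e^{\kappa s}\|x-y\|_*,
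\qquad\text{hence}\qquad
\|\mathcal Px-\mathcal Py\|_*\le\tfrac12\|x-y\|_*.
\]
Thus $\mathcal P$ has a fixed point $y\in Y(t,w)$. The last inequality does not require $x\in Y(t,w)$, so every solution equals $y$.
\end{proof}

\begin{assumption}\label{ass:monotone}
For each $R_0>0$ there is $d(R_0)>0$ such that every solution of \eqref{eq:FDE} with $t\in I$, $w\in P(R_0)$ and $\alpha\in\mathcal A_{t,T}$ satisfies $\dot D_x\ge d(R_0)$ a.e. on $(t,T)$.
\end{assumption}

With $x=x(\cdot\,|\,t,w,\alpha)$, the cost and the value functional are
\begin{align*}
J(t,w,\alpha)&=\int_t^T L\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr)\,ds+g(x(T),x_T),\\
\rho(t,w)&=\inf_{\alpha\in\mathcal A_{t,T}}J(t,w,\alpha).
\end{align*}
Lemma \ref{lem:paths} shows that $J(t,w,\cdot)$ is bounded, so $\rho$ is finite.

\section{Dynamic programming and viscosity solutions}\label{sec:dpp}

Assumptions \ref{ass:standing} and \ref{ass:monotone} are in force throughout this section. Theorem \ref{thm:DPP} and Lemmas \ref{lem:dependence} and \ref{lem:rhoPhi} follow the standard arguments also used in \cite{JMWZZ}. We include them to keep the proof complete.

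\begin{theorem}[Dynamic programming principle]\label{thm:DPP}
For $(t,w)\in\G$ and $0<h\le T-t$,
\[
\rho(t,w)=\inf_{\alpha\in\mathcal A_{t,T}}\Bigl\{\int_t^{t+h}L\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr)\,ds+\rho(t+h,x_{t+h})\Bigr\},
\]
where $x=x(\cdot\,|\,t,w,\alpha)$.
\end{theorem}

\begin{proof}
A control $\alpha$ amounts to an arbitrary pair $(\alpha',\alpha'')\in\mathcal A_{t,t+h}\times\mathcal A_{t+h,T}$. By uniqueness for \eqref{eq:FDE} on each subinterval, the path up to time $t+h$ depends only on $\alpha'$, and
\[
J(t,w,\alpha)=\int_t^{t+h}L\bigl(s,x(s),x(D_x(s)),\alpha'(s)\bigr)\,ds+J(t+h,x_{t+h},\alpha'').
\]
Take the infimum over $\alpha''$ and then over $\alpha'$.
\end{proof}

\begin{lemma}\label{lem:dependence}
For each $R_0>0$ there is $M(R_0)$ such that, for $t\in I$ and $w,w'\in V(R_0)$,
\[
|\rho(t,w)-\rho(t,w')|\le M(R_0)\bigl(\|w(0)-w'(0)\|+\|w-w'\|_1\bigr).
\]
\end{lemma}

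\begin{proof}
Let $N=\|w(0)-w'(0)\|+\|w-w'\|_1$, and let $M$ denote constants depending only on $R_0$ and the data. Let $x$ and $y$ be the solutions starting from $w$ and $w'$ with the same control $\alpha$. They are $R$-paths, with $R$ as in Lemma \ref{lem:paths}. The map $D_x$ is Lipschitz, and Assumption \ref{ass:monotone} gives
\[
d(R_0)\int_t^s\sigma(D_x(\xi))\,d\xi\le\int_{D_x(t)}^{D_x(s)}\sigma\le N+\int_t^s\sigma.
\]
By \eqref{eq:delayed} and the state equation,
\[
\int_t^s\Delta\le M\Bigl(N+\int_t^s\sigma\Bigr),\qquad \sigma(s)\le N+\lambda_f\int_t^s\Delta.
\]
Gronwall's inequality yields $\sigma\le MN$ on $[t,T]$. Hence $\int_t^T\Delta\le MN$ and $\|x_T-y_T\|_1\le N+\int_t^T\sigma\le MN$. It follows that
\[
|J(t,w,\alpha)-J(t,w',\alpha)|\le\lambda_L(R)\int_t^T\Delta+\lambda_g(R)\bigl(\sigma(T)+\|x_T-y_T\|_1\bigr)\le MN.
\]
This bound is uniform in $\alpha$, so it passes to the infimum.
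\end{proof}

\subsection{Viscosity solutions}

For $(t,w)\in\G$ and $p\in\R^n$, write $z=w(0)$ and $y_0=w(-\tau(t,z))$, and set
\begin{equation}\label{eq:H}
H(t,w,p)=\min_{a\in A}\bigl\{f(t,z,y_0,a)\cdot p+L(t,z,y_0,a)\bigr\}.
\end{equation}
The evaluation $(w,\theta)\mapsto w(\theta)$ is jointly continuous and $A$ is compact, so $H$ is continuous on $\G\times\R^n$. We consider the problem
\begin{align}
\partial_t^{ci}\varphi(t,w)+H\bigl(t,w,\nabla^{ci}\varphi(t,w)\bigr)&=0,\qquad t<T,\label{eq:HJ}\\
\varphi(T,w)&=g(w(0),w).\label{eq:terminal}
\end{align}
Here $\partial_t^{ci}$ and $\nabla^{ci}$ are the co-invariant derivatives \cite{Kim}. We use \eqref{eq:HJ} only in the sense of Definition \ref{def:viscosity} below.

Fix a base point $(t,w)$ with $t<T$, and let $z=w(0)$. For $s\in(t,T]$ and $\zeta\in\R^n$, the \emph{polygonal extension to $(s,\zeta)$} is the path $v$ with $v_t=w$ that is affine on $[t,s]$ and equal to $\zeta$ on $[s,T]$. The \emph{projection} of $\varphi:\G\to\R$ with this base point is
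\[
\bar\varphi(s,\zeta)=\varphi(s,v_s),\qquad \bar\varphi(t,z)=\varphi(t,w).
\]
It is tested on the cones
\[
K(t,b,z,C)=\{(s,\zeta)\in[t,b]\times\R^n:\ \|\zeta-z\|\le C(s-t)\}.
\]

\begin{definition}[Viscosity solution]\label{def:viscosity}
A functional $\varphi:\G\to\R$ is a \emph{viscosity subsolution} of \eqref{eq:HJ} if it has the following property. Let $(t,w)\in\G$, $z=w(0)$, $t<b\le T$, $C>C_f(1+2\|w\|_\infty)$ and $\phi\in C^1(\R\times\R^n)$. If $\bar\varphi-\phi$ attains its maximum over $K(t,b,z,C)$ at the vertex $(t,z)$, then
\[
\partial_t\phi(t,z)+H\bigl(t,w,\nabla\phi(t,z)\bigr)\ge0.
\]
A \emph{viscosity supersolution} is defined in the same way, with a minimum and the inequality $\le0$. A \emph{viscosity solution} has both properties and satisfies \eqref{eq:terminal}.
\end{definition}

The class $\Phi$ consists of the functionals $\varphi:\G\to\R$ that admit, for each $R>0$, a constant $\lambda_\varphi(R)>0$ with
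\[
|\varphi(t,w)-\varphi(t',w')|\le\lambda_\varphi(R)\bigl(|t-t'|+\|w(0)-w'(0)\|+\|w-w'\|_1\bigr)
\]
on $I\times V(R)$. In particular, they are continuous on each $I\times V(R)$. Definition \ref{def:viscosity} is \cite[Definition 3.7]{JMWZZ}, except that membership in $\Phi$ is built into the definition there and is stated separately here.

\begin{lemma}[Endpoint estimate]\label{lem:endpoint}
Let $\varphi\in\Phi$ and $R>0$. There is $\ell>0$ such that, for all $t\in I$, all $R$-paths $x,y$ on $[t-\bar\tau,T]$ with $x_t=y_t$, and all $r,s\in[t,T]$,
\[
|\varphi(r,x_r)-\varphi(s,y_s)|\le\ell\,\|(r,x(r))-(s,y(s))\|+\ell\,(r-t)^2.
\]
\end{lemma}

\begin{proof}
The paths agree up to time $t$, and $\|x(\xi)-y(\xi)\|\le2R(\xi-t)$ afterwards. Together with \eqref{eq:shift}, this gives
\[
\|x_r-y_s\|_1\le\|x_r-y_r\|_1+\|y_r-y_s\|_1\le R(r-t)^2+\bar\tau R|r-s|.
\]
Take $\ell=(2+R+\bar\tau R)\lambda_\varphi(R)$.
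\end{proof}

\begin{lemma}\label{lem:rhoPhi}
We have $\rho\in\Phi$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dependence}, only the dependence on time remains. Let $w\in V(R_0)$ and $0<h\le T-t$. Every trajectory $x$ from $(t,w)$ is an $R$-path, with $R$ as in Lemma \ref{lem:paths}. By \eqref{eq:shift} and Lemma \ref{lem:dependence},
\[
|\rho(t+h,x_{t+h})-\rho(t+h,w)|\le M(R)(1+\bar\tau)Rh.
\]
Along $R$-paths, $|L|$ is bounded by a constant depending only on $R$. Theorem \ref{thm:DPP} therefore gives $|\rho(t,w)-\rho(t+h,w)|\le M'h$, where $M'$ depends only on $R_0$ and the data.
\end{proof}

\begin{theorem}\label{thm:existence}
Under Assumptions \ref{ass:standing} and \ref{ass:monotone}, the functional $\rho\in\Phi$ solves \eqref{eq:HJ}--\eqref{eq:terminal} in the viscosity sense.
\end{theorem}

\begin{proof}
Condition \eqref{eq:terminal} holds by the definition of $\rho$. We obtain both viscosity inequalities from one identity. Fix $t,w,z,b,C,\phi$ as in Definition \ref{def:viscosity}. With $y_0$ as in \eqref{eq:H}, put
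\[
G(a)=\partial_t\phi(t,z)+\nabla\phi(t,z)\cdot f(t,z,y_0,a)+L(t,z,y_0,a),
\]
so that $\min_AG=\partial_t\phi(t,z)+H(t,w,\nabla\phi(t,z))$.

The trajectories $x=x(\cdot\,|\,t,w,\alpha)$ are $R$-paths for a common $R$. Consequently, all estimates below as $h\downarrow0$ are uniform in $\alpha$. For small $h$ we have $\|\dot x\|\le C_f(1+2\|w\|_\infty+2Rh)\le C$ a.e. on $(t,t+h)$, and so
\begin{equation}\label{eq:incone}
(t+h,x(t+h))\in K(t,b,z,C).
\end{equation}
The polygonal extension to this point follows a chord of $x$, so it is also an $R$-path. By Lemmas \ref{lem:endpoint} and \ref{lem:rhoPhi},
\[
\rho(t+h,x_{t+h})=\bar\rho(t+h,x(t+h))+O(h^2).
\]
Moreover, $(x(s),x(D_x(s)))\to(z,y_0)$ as $s\downarrow t$. The chain rule gives
\begin{multline*}
\phi(t+h,x(t+h))-\phi(t,z)+\int_t^{t+h}L\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr)\,ds\\
=\int_t^{t+h}G(\alpha(s))\,ds+o(h).
\end{multline*}
Set $E_h(\alpha)=(\bar\rho-\phi)(t+h,x(t+h))-(\bar\rho-\phi)(t,z)$. Substituting the last two formulas in Theorem \ref{thm:DPP}, we find
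\[
\inf_{\alpha}\Bigl\{E_h(\alpha)+\int_t^{t+h}G(\alpha(s))\,ds\Bigr\}=o(h).
\]
The infimum of the integral alone is $h\min_AG$. If the vertex maximizes $\bar\rho-\phi$ on the cone, then $E_h\le0$ by \eqref{eq:incone}, and hence $\min_AG\ge0$. If the vertex minimizes it, then $E_h\ge0$, and hence $\min_AG\le0$.
\end{proof}

\section{Uniqueness of viscosity solutions}\label{sec:unique}

The next theorem does not involve the control problem. Its proof relies only on Lemmas \ref{lem:paths}(i) and \ref{lem:endpoint}. We may therefore read Definition \ref{def:viscosity} with any continuous Hamiltonian and any fixed constant $C_f>0$.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Let $H:\G\times\R^n\to\R$ be continuous. Let $\psi_1$ be a viscosity subsolution and $\psi_2$ a viscosity supersolution of \eqref{eq:HJ}, respectively upper and lower semicontinuous on each set $I\times V(R)$. Assume that at least one of them belongs to $\Phi$. Then $\psi_1(T,\cdot)\le\psi_2(T,\cdot)$ implies $\psi_1\le\psi_2$ on $\G$.
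\end{theorem}

The semicontinuity is automatic when both functionals lie in $\Phi$, which is the case treated in \cite[Theorem 4.6]{JMWZZ}.

\begin{proof}
We may assume $\psi_2\in\Phi$. Otherwise, replace $(\psi_1,\psi_2)$ by $(-\psi_2,-\psi_1)$ and $H(t,w,p)$ by $-H(t,w,-p)$.

Suppose that $(\psi_1-\psi_2)(t_*,w_*)>0$ at some point of $\G$. Choose $\eta>0$ with
\[
(\psi_1-\psi_2)(t_*,w_*)>2\eta(T-t_*).
\]
Let $Y=Y(t_*,w_*)$, with speed limit $c$. By Lemma \ref{lem:paths}(i), $Y$ is a compact set of $R$-paths for some $R$. By \eqref{eq:shift}, the map $(r,x)\mapsto x_r$ is continuous from $[t_*,T]\times Y$ to $V(R)$. Both maxima below are therefore attained. Let $\ell$ be the constant of Lemma \ref{lem:endpoint} for $\psi_2$ and $R$.

\medskip
\noindent\emph{Step 1: choice of a common past.}
Let $(t,u)$ maximize $(\psi_1-\psi_2)(r,x_r)+2\eta r$ over $(r,x)\in[t_*,T]\times Y$. This function exceeds $2\eta T$ at $r=t_*$ and is at most $2\eta T$ at $r=T$. Hence $t<T$. Put
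\[
w=u_t,\qquad \mu=(\psi_1-\psi_2)(t,w),\qquad Z=[t,T]\times\{x\in Y:\ x_t=w\}.
\]
The set $Z$ is compact, and $(\psi_1-\psi_2)(r,x_r)\le\mu-2\eta(r-t)$ on $Z$. By Lemma \ref{lem:endpoint}, all $(r,x),(s,y)\in Z$ satisfy
\begin{equation}\label{eq:upper}
\begin{aligned}
\psi_1(r,x_r)-\psi_2(s,y_s)\le{}&\mu-2\eta(r-t)+\ell(r-t)^2\\
&+\ell\,\|(r,x(r))-(s,y(s))\|.
\end{aligned}
\end{equation}

\medskip
\noindent\emph{Step 2: doubling.}
For $\varepsilon>0$, define the polynomial
\[
\phi(r,z,s,\zeta)=\frac{|r-s|^2+\|z-\zeta\|^2}{2\varepsilon}+\ell(r-t)^2-\eta(r-t).
\]
Let $(\hat r,\hat x,\hat s,\hat y)$ maximize
\[
\psi_1(r,x_r)-\psi_2(s,y_s)-\phi\bigl(r,x(r),s,y(s)\bigr)
\]
over $Z\times Z$, and set
\[
\hat z=\hat x(\hat r),\qquad \hat\zeta=\hat y(\hat s),\qquad
\gamma=\|(\hat r,\hat z)-(\hat s,\hat\zeta)\|,\qquad p=\frac{\hat z-\hat\zeta}{\varepsilon}.
\]
The maximum is at least $\mu$, which is the value at $(t,u,t,u)$. Comparing with \eqref{eq:upper} gives
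\begin{equation}\label{eq:key}
\eta(\hat r-t)+\frac{\gamma^2}{2\varepsilon}\le\ell\gamma.
\end{equation}
Both terms on the left are nonnegative. Thus $\gamma\le2\ell\varepsilon$, $\|p\|\le2\ell$ and $\hat r-t\le2\ell^2\varepsilon/\eta$. Since $\hat x_t=\hat y_t=w$, it follows from \eqref{eq:shift} that
\begin{equation}\label{eq:limit}
(\hat r,\hat x_{\hat r})\to(t,w),\qquad(\hat s,\hat y_{\hat s})\to(t,w)\qquad\text{as }\varepsilon\downarrow0.
\end{equation}
In particular, $\hat r,\hat s<T$ for small $\varepsilon$.

\medskip
\noindent\emph{Step 3: testing.}
Let $(r,z)\in K(\hat r,T,\hat z,c(\hat r))$ with $r>\hat r$. Let $x$ be the path that follows $\hat x$ until time $\hat r$, moves affinely to $(r,z)$, and then stays at $z$. Since $c$ is increasing and $\hat r\ge t$, we have $(r,x)\in Z$. Also $\psi_1(r,x_r)=\bar\psi_1(r,z)$, where the projection has base point $(\hat r,\hat x_{\hat r})$.

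By maximality, $\bar\psi_1-\phi(\cdot,\cdot,\hat s,\hat\zeta)$ attains its maximum over this cone at the vertex. The slope $c(\hat r)$ is admissible in Definition \ref{def:viscosity} by \eqref{eq:speed}. Therefore
\[
\frac{\hat r-\hat s}{\varepsilon}+2\ell(\hat r-t)-\eta+H(\hat r,\hat x_{\hat r},p)\ge0.
\]
In the same way, with base point $(\hat s,\hat y_{\hat s})$, the function $\bar\psi_2+\phi(\hat r,\hat z,\cdot,\cdot)$ attains its minimum over $K(\hat s,T,\hat\zeta,c(\hat s))$ at the vertex. The test function $-\phi(\hat r,\hat z,\cdot,\cdot)$ gives
\[
\frac{\hat r-\hat s}{\varepsilon}+H(\hat s,\hat y_{\hat s},p)\le0.
\]
Subtracting, we obtain
\[
\eta\le2\ell(\hat r-t)+H(\hat r,\hat x_{\hat r},p)-H(\hat s,\hat y_{\hat s},p).
\]
Let $\varepsilon\downarrow0$ along a sequence for which the bounded vectors $p$ converge. By \eqref{eq:limit} and the continuity of $H$, the right-hand side tends to $0$. This contradicts $\eta>0$.
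\end{proof}

\begin{corollary}\label{cor:unique}
Let Assumptions \ref{ass:standing} and \ref{ass:monotone} hold, and let $H$ be given by \eqref{eq:H}. Then $\rho$ is the unique viscosity solution of \eqref{eq:HJ}--\eqref{eq:terminal} in $\Phi$. It is also the unique viscosity solution that is continuous on each set $I\times V(R)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:existence}, $\rho$ is a viscosity solution in $\Phi$. Let $\psi$ be a viscosity solution that is continuous on each $I\times V(R)$. Theorem \ref{thm:comparison}, applied to $(\psi,\rho)$ and to $(\rho,\psi)$, gives $\psi=\rho$.
\end{proof}

\end{document}
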